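# The Epistemic Logic of Full-Information Bounded-Delay Networks Is Not Axiomatizable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Zvi and Moses introduced a logic whose knowledge operators are indexed by an agent and a time. They related its nested and common knowledge formulas to two communication patterns, the centipede and the broom, and left completeness and tractability open. We study these questions in their model, the full-information protocol with a global clock and bounded delays, with validity taken over all finite networks.

The valid formulas are not recursively enumerable, so they have no sound and complete effective axiomatization. This holds for formulas that concern only the first three rounds and do not use common knowledge. It also holds for the traditional language with common knowledge and no time stamps. Three rounds is the exact threshold. Every two-round formula about external inputs is equivalent to a first-order communication pattern and, if satisfiable, holds in a network of exponential size. At three rounds some formulas have no such pattern, and the required network size has no computable bound.

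## 1 Introduction

A knowledge gain theorem translates an epistemic formula into a statement about communication. For systems with a global clock and upper bounds on message delays, Ben-Zvi and Moses [3] showed that nested knowledge of an external input requires a *centipede*, and that common knowledge of it requires a *broom*. In [5] they extended both results to a *node-based* language, whose operator $K_{\langle i,t\rangle}$ describes the knowledge of agent $i$ at time $t$. These theorems hold in every network, and the patterns they supply have a size that depends on the formula alone.

How far can this program be taken? One might hope for a pattern for every formula, or at least for a proof system that derives every epistemic law of the model. The completeness and tractability of the node-based logic head the list of open issues in [5].

We show that both hopes are fulfilled for two rounds of communication and fail for three. The cause lies with the agents that a formula does not mention. They serve as relays, and the uncertainty about their messages lets a knowledge operator quantify over sets of relays. A few named agents can thereby discuss an arbitrary graph hidden in the network.

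Throughout, agents follow the full-information protocol and atomic formulas describe external inputs. Our contributions are as follows.

- **No complete axiomatization.** The formulas valid in all finite networks are not recursively enumerable. This is so for node-based formulas about three rounds, even without common knowledge, and for the agent-based language with common knowledge. With four rounds, a single triggering event suffices.
- **No general knowledge gain theorem.** Three-round formulas express every monadic second-order property of a graph encoded in the network. Some are therefore equivalent to no first-order pattern, and evaluating a fixed formula can be hard for any prescribed level of the polynomial hierarchy. The hypotheses under which a broom must exist cannot be effectively listed.
- **A sharp threshold.** Every two-round formula has a computable first-order pattern, and two-round validity is decidable. Networks of exponential size suffice to satisfy such formulas, and are sometimes needed.

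The non-axiomatizability results concern the laws common to all finite networks, of which the theorems of [5] are examples. They do not concern validity in arbitrary interpreted systems. If the total number of agents is fixed, node-based validity is decidable by exhaustive search.

Sections 2 and 3 present the languages and the model, and Section 4 reviews earlier work. Section 5 encodes graphs in networks, Section 6 establishes non-axiomatizability, and Section 7 treats two rounds. Section 8 concludes. All proofs are in the Appendix.

## 2 The Two Languages

We use the interpreted systems framework [7], in the form given in [5]. A system is a set of runs, and $r_i(t)$ is the local state of agent $i$ at time $t$ in run $r$. A *node* is a pair $\alpha=\langle i,t\rangle$. We write $r\sim_\alpha r'$ if $r_i(t)=r'_i(t)$. An *input event* $e$ is the receipt of a specified external input by a specified agent.

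**Definition 1 (Node-based language).** The formulas of $\mathcal L_1$ are
$$\varphi ::= \mathsf{occurred}_t(e)\mid \neg\varphi\mid \varphi\wedge\varphi\mid K_\alpha\varphi\mid E_A\varphi\mid C_A\varphi,$$
where $e$ is an input event and $A$ is a finite nonempty set of nodes. In a run $r$:

- $\mathsf{occurred}_t(e)$ holds if $e$ occurs at some time $\le t$;
- $K_\alpha\varphi$ holds if $\varphi$ holds in all $r'\sim_\alpha r$;
- $E_A\varphi$ holds if $K_\alpha\varphi$ holds for all $\alpha\in A$;
- $C_A\varphi$ holds if $E_A^k\varphi$ holds for all $k\ge1$.

An *$A$-component* is a class of the equivalence relation generated by the relations $\sim_\alpha$, $\alpha\in A$. Thus $C_A\varphi$ says that $\varphi$ holds throughout the current $A$-component. The *horizon* of a formula is the largest time in it. An agent is *named* if it appears in one of the formula's operators or events.

The agent-based language $\mathcal L_0$ uses $\mathsf{occurred}(e)$, $K_i$, $E_G$ and $C_G$, without time stamps. A formula $\varphi\in\mathcal L_0$ holds at time $t$ of $r$ if $\varphi^t$ holds in $r$, where $\varphi^t\in\mathcal L_1$ is obtained by stamping every atom and operator with $t$.

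## 3 The Bounded-Delay Model

The model is the system $\mathcal R(\mathsf{fip},\gamma^{\mathsf{max}})$ of [5], described in detail in [2]. A *network* has finitely many agents and directed channels between distinct agents. Each channel $(i,j)$ has an integer bound $max_{ij}\ge1$. The network and the time are commonly known.

At each time $0,1,2,\dots$, every agent sends its entire history on every outgoing channel. A run is determined by the values of the following *variables*, which the environment chooses independently:

- **Inputs.** Each node receives an input from a fixed finite set, which contains the empty input and at least one other.
- **Delays.** Each message on a channel $(i,j)$ has a delay in $\{1,\dots,max_{ij}\}$. Its delivery is *early* if the delay is less than the bound.

A formula is *valid* if it holds in every run of every network containing its named agents, and, for $\mathcal L_0$, at every time. It is *satisfiable* if its negation is not valid.

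We write $\theta\rightsquigarrow\theta'$ if a chain of messages and local steps, possibly empty, leads from $\theta$ to $\theta'$. Put $\mathsf{past}(r,\alpha)=\{\theta:\theta\rightsquigarrow\alpha\text{ in }r\}$. Increasing delays can only shrink this set. The *bound guarantee* $\theta\dashrightarrow\theta'$ holds if $\theta\rightsquigarrow\theta'$ when all delays equal their bounds. It then holds in every run that $\theta\rightsquigarrow\theta'$.

The *label* of a node consists of its input and the set of nodes whose messages are delivered at it. A *box* is a set of runs obtained by restricting each variable separately to a nonempty set of values.

**Lemma 1.**

1. *$r\sim_\alpha r'$ iff $r$ and $r'$ give the same label to every node of $\mathsf{past}(r,\alpha)$. In particular, each $\sim_\alpha$-class is a box.*
2. *The truth of a formula of horizon $T$ in a given network depends only on the labels at times $\le T$. It is unaffected by lowering all bounds above $T+1$ to $T+1$.*

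When the horizon $T$ is fixed, we discard inputs after time $T$ and messages sent at or after time $T$. A network then has finitely many runs, so truth in a given network is decidable.

## 4 Earlier Results

A *centipede* for $\langle\alpha_0,\dots,\alpha_k\rangle$ is a chain $\alpha_0\rightsquigarrow\theta_1\rightsquigarrow\cdots\rightsquigarrow\theta_{k-1}\rightsquigarrow\alpha_k$ with $\theta_h\dashrightarrow\alpha_h$ for $0<h<k$. A *broom* for $\langle\alpha_0,A\rangle$ is a node $\theta$ with $\alpha_0\rightsquigarrow\theta$ and $\theta\dashrightarrow\alpha$ for all $\alpha\in A$.

**Theorem 1 ([5]).** *Suppose that the input event $e$ occurs in $r$ at $\alpha_0$ only. If $K_{\alpha_k}\cdots K_{\alpha_1}\mathsf{occurred}_t(e)$ holds, then $r$ has a centipede for $\langle\alpha_0,\dots,\alpha_k\rangle$. If $C_A\mathsf{occurred}_t(e)$ holds, then $r$ has a broom for $\langle\alpha_0,A\rangle$.*

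Related analyses cover nested common knowledge and more general ordering tasks [2, 6], knowledge of ignorance [4], and timely common knowledge [8]. Each treats a particular family of formulas or tasks. To discuss all formulas at once, we need a general notion of a pattern.

**Definition 2 (Pattern).** The *diagram* of a run up to time $T$ is a finite structure on the nodes of time $\le T$. It has constants for the nodes of named agents, and unary predicates for times and inputs. Its binary relations say that two nodes belong to the same agent, that a message sent at the first is delivered at the second, and that their agents are joined by a channel with a given bound, capped at $T+1$. A *pattern* is a first-order sentence about diagrams.

Chains in a diagram have at most $T$ steps, so centipedes and brooms are patterns.

We know of no earlier decidability or undecidability result for the full logic of this model. Naumov and Tao [14] completely axiomatize a different logic, in which the topology is fixed and the protocol varies. The non-axiomatizability results of Halpern and Vardi [9] for knowledge and time use temporal operators that range over an unbounded future.

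Closest in technique are the results of Maddux [13] and of Hirsch, Hodkinson and Kurucz [10] on three commuting modalities. There the product structure is part of the semantics, and propositions can be interpreted freely. Neither feature is given here. Our atoms have a fixed meaning, and our knowledge operators need not commute. From that literature we borrow the recovery of equality in three dimensions, which goes back to Johnson [11].

We use the following form of Trakhtenbrot's theorem. A *graph* is a finite nonempty set with a binary relation.

**Theorem 2 (see Rybakov [15]).** *It is undecidable whether a first-order sentence with three variables, one binary predicate and no equality is true in some graph.*

The sentences true in some graph are recursively enumerable. Hence the sentences true in no graph are not.

## 5 Knowledge and Graph Properties

The following situation contains the idea of the encoding.

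*Two rumors are spreading through a town, and Ann knows which residents have heard each. Any set of residents may have phoned Carl and told him all they know. Ann is nevertheless certain that if Carl has heard the first rumor, then he has heard the second.*

Ann's certainty means that every resident who heard the first rumor also heard the second. It expresses an inclusion between two sets of agents without naming any of them. We build a network around this observation.

**Definition 3 (The network of a graph).** Fix $m\ge3$ and a graph $H=(V,\mathit{Arc})$. The network $N_H$ has agents $c,d$, agents $s_j,u_j,a_j$ for $1\le j\le m$, and agents $x_{j,v},y_v,w_v$ for $1\le j\le m$ and $v\in V$. The following pairs are joined by channels in both directions.

| Pair | Bound |
|---|---|
| $s_j$ and $x_{j,v}$ | 2 |
| $x_{j,v}$ and $u_j$ | 1 |
| $u_j$ and $a_k$, for $k\ne j$ | 1 |
| $x_{j,v}$ and $y_v$ | 1 |
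| $y_v$ and $c$ | 2 |
| $x_{1,v}$ and $w_v$ | 1 |
| $x_{2,v'}$ and $w_v$, for $(v,v')\in \mathit{Arc}$ | 1 |
| $w_v$ and $d$ | 2 |

Let $e_j$ be an input event at $s_j$. A run of $N_H$ determines sets $S_1,\dots,S_m\subseteq V$, where $v\in S_j$ if $e_j$ occurs at time 0 and the time-0 message from $s_j$ to $x_{j,v}$ has delay 1. At time 3, agent $a_j$ knows all these sets except $S_j$. Agents $c$ and $d$ play the part of Carl.

Write $p_j$ for $\mathsf{occurred}(e_j)$ and $K_j$ for $K_{a_j}$. In the next formulas $j,k,l$ are distinct, and indices absent from the left side are chosen in any fixed way:
$$
\begin{aligned}
\mathsf{Some}_j&=K_kp_j,\\
\mathsf{Sub}_{jk}&=K_l(K_cp_j\Rightarrow K_cp_k),\\
\mathsf{Eq}_{jk}&=\mathsf{Sub}_{jk}\wedge\mathsf{Sub}_{kj},\\
\mathsf{One}_j&=\mathsf{Some}_j\wedge K_k(\mathsf{Some}_k\wedge\mathsf{Sub}_{kj}\Rightarrow\mathsf{Sub}_{jk}),\\
\mathsf{Edge}&=K_3(K_dp_1\Rightarrow K_dp_2).
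\end{aligned}
$$

**Lemma 2.** *The following hold at time 3 in $N_H$.*

1. *$K_jp_j$ is always false.*
2. *On formulas whose truth depends only on $S_1,\dots,S_m$, the operator $K_j$ is universal quantification over $S_j$.*
3. *$\mathsf{Some}_j$, $\mathsf{Sub}_{jk}$, $\mathsf{Eq}_{jk}$ and $\mathsf{One}_j$ express $S_j\neq\emptyset$, $S_j\subseteq S_k$, $S_j=S_k$ and $|S_j|=1$, respectively.*
4. *$\mathsf{Edge}$ says that every member of $S_1$ has an arc to a member of $S_2$.*

This already rules out an extension of Theorem 1 to all formulas.

**Theorem 3.**

1. *For every monadic second-order sentence $\sigma$ about graphs, one can compute $m$ and a formula of horizon 3, using only $K$ operators, that holds in any given run of $N_H$ iff $H\models\sigma$.*
2. *Some formula of horizon 3 is equivalent to no pattern.*
3. *For every $k\ge1$ there is a fixed formula of horizon 3 whose evaluation, given a network and a run, is $\Sigma_k^p$-hard.*

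## 6 Ignorance and Non-axiomatizability

Theorem 3 does not yet say anything about validity. A formula might be satisfied in a network that bears no resemblance to any $N_H$, and it cannot dictate how the unnamed agents are connected. We must extract a graph from *every* network that satisfies a suitable formula.

From now on $m=3$ and $G=\{a_1,a_2,a_3,c,d\}$. The first step adapts the reasoning behind the broom theorem [3, 5].

**Lemma 3.** *In every network, every $A$-component is a box.*

The main step shows that commonly known ignorance forces a three-dimensional structure. Fix a network and a time $t$, and put $\alpha_j=\langle a_j,t\rangle$ and $A=\{\langle i,t\rangle:i\in G\}$. Call a formula *basic* if it is built from $p_1,p_2,p_3$ by connectives and the operators $K_i$, $i\in G$. Call two runs *adjacent* if they satisfy the same basic formulas at time $t$, or if they are indistinguishable at two of $\alpha_1,\alpha_2,\alpha_3$.

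**Lemma 4 (Coordinates).** *Let $\mathcal B$ be an $A$-component throughout which $\neg K_jp_j$ holds at time $t$, for $j=1,2,3$. Then there are finite sets $Z_j$ and maps $\kappa_j:\mathcal B\to Z_j$ such that:*

1. *if $r\sim_{\alpha_j}r'$, then $\kappa_k(r)=\kappa_k(r')$ for $k\ne j$;*
2. *for every $r\in\mathcal B$ and $z\in Z_j$, some $r'\sim_{\alpha_j}r$ has $\kappa_j(r')=z$;*
3. *any two runs with the same three coordinates are joined by a sequence of adjacent runs in $\mathcal B$.*

By the first two clauses, $K_j$ quantifies over the $j$th coordinate, provided that its argument depends only on the coordinates. Most formulas need not have this property, since agents may see much more than the coordinates. The third clause lets us enforce it with finitely many axioms.

Write $\forall_j\chi$ for $K_j(\mathsf{One}_j\Rightarrow\chi)$, write $\exists_j\chi$ for $\neg\forall_j\neg\chi$, and put $\mathsf{Dom}=\mathsf{One}_1\wedge\mathsf{One}_2\wedge\mathsf{One}_3$. Let $\mathsf{Ax}$ be the conjunction of the following, over all orderings $j,k,l$ of $1,2,3$:
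$$
\begin{array}{ll}
\text{(A1)}&\neg K_jp_j,\\
\text{(A2)}&\mathsf{One}_j\Rightarrow K_k\mathsf{One}_j,\\
\text{(A3)}&\mathsf{Dom}\Rightarrow\exists_k\mathsf{Eq}_{jk},\\
\text{(A4)}&\mathsf{Dom}\wedge\mathsf{Eq}_{jk}\wedge\mathsf{Eq}_{kl}\Rightarrow\mathsf{Eq}_{jl},\\
\text{(A5)}&\mathsf{Dom}\wedge\mathsf{Eq}_{23}\Rightarrow\big(\mathsf{Edge}\Leftrightarrow\exists_2(\mathsf{Eq}_{23}\wedge\mathsf{Edge})\big).
\end{array}
$$

Next put $\mathsf{Arc}_{31}=\exists_2(\mathsf{Eq}_{12}\wedge\exists_1(\mathsf{Eq}_{13}\wedge\mathsf{Edge}))$. Define $\mathsf{Arc}_{21},\mathsf{Arc}_{23},\mathsf{Arc}_{13},\mathsf{Arc}_{12},\mathsf{Arc}_{32}$, each from the preceding one, by whichever of these rules applies:
$$\mathsf{Arc}_{lk}=\exists_j(\mathsf{Eq}_{jl}\wedge\mathsf{Arc}_{jk}),\qquad \mathsf{Arc}_{jl}=\exists_k(\mathsf{Eq}_{kl}\wedge\mathsf{Arc}_{jk}).$$
Finally, put $\mathsf{Arc}_{jj}=\exists_k(\mathsf{Eq}_{jk}\wedge\mathsf{Arc}_{jk})$ for some $k\ne j$.

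Let $\sigma$ be a sentence as in Theorem 2, with variables $z_1,z_2,z_3$. Obtain $\sigma^\sharp$ by replacing $\mathit{Arc}(z_j,z_k)$ with $\mathsf{Arc}_{jk}$, and the quantifiers on $z_j$ with $\forall_j$ and $\exists_j$. Define
$$\Phi_\sigma=C_G\mathsf{Ax}\wedge\mathsf{Dom}\wedge\sigma^\sharp.$$

**Lemma 5.** *If $H\models\sigma$, then $\Phi_\sigma$ holds at time 3 in some run of $N_H$. Conversely, if $\Phi_\sigma$ holds at any time in any network, then $\sigma$ is true in some graph.*

Our main result follows.

**Theorem 4.** *For each of the following languages, the formulas valid in all finite full-information bounded-delay networks are not recursively enumerable:*

1. *$\mathcal L_0$, with three input events and operators for five agents;*
2. *the formulas of $\mathcal L_1$ with horizon 3, three input events, and only $K$ operators;*
3. *the formulas of $\mathcal L_1$ with horizon 4 and the single atom $\mathsf{occurred}_0(e)$.*

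*None of these logics has a sound and complete proof system with effectively checkable proofs. Parts 1 and 2 remain true if networks must be connected and have symmetric bounds in $\{1,2\}$.*

Two consequences bear directly on Theorem 1. Call $\varphi$ a *broom hypothesis* if, in every network, every run satisfying $\varphi\wedge\mathsf{occurred}_0(e_1)$ has a broom from $\langle s_1,0\rangle$ to $\{\langle a_1,3\rangle,\langle a_2,3\rangle\}$. The hypothesis supplied by [5] is common knowledge of the input at these two nodes.

**Corollary 1.** *The broom hypotheses of horizon 3 are not recursively enumerable. Moreover, no computable function of a satisfiable formula of horizon 3 bounds the number of agents needed to satisfy it.*

## 7 Two Rounds and Small Networks

In $N_H$, news passes through two unnamed agents on its way from one named agent to another, and the graph is stored in the channels between them. Two rounds leave room for only one intermediary. A formula can then do no more than count intermediaries of each kind, up to a threshold.

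**Theorem 5.** *Let $\varphi\in\mathcal L_1$ have horizon at most 2, name $q$ agents, and have modal depth $D$, where each of $K,E,C$ counts as one level.*

1. *A pattern equivalent to $\varphi$ in all networks can be computed.*
2. *If $\varphi$ is satisfiable, then it is satisfiable in a network with at most $q+4^{q(D+2)}$ agents and bounds at most 3.*

*Hence validity at horizon 2 is decidable, and each fixed formula of horizon 2 can be evaluated in polynomial time.*

The size bound cannot be made polynomial.

**Theorem 6.** *For every $k\ge1$ there is a satisfiable formula of horizon 2, with $O(k)$ symbols and constant modal depth, that holds only in networks with at least $2^{k-1}-1$ agents.*

## 8 Conclusions

For two rounds, the correspondence between knowledge and first-order communication patterns extends to every formula about external inputs. For three rounds it does not, and no effective calculus captures the laws of the model. A complete theory must therefore restrict the formulas, the networks or the horizon. Dropping the time stamps does not help, since the agent-based language is already affected.

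Some restrictions remain to be examined. Our formulas in $\mathcal L_0$ use one common knowledge operator, and we do not know whether $\mathcal L_0$ is decidable without it. We also do not know whether $\mathcal L_0$ is decidable when the total number of agents is fixed but time is unbounded.

## References

1. M. Ajtai, R. Fagin and L. Stockmeyer. The closure of monadic NP. *J. Comput. Syst. Sci.* 60, 2000.
2. I. Ben-Zvi. *Causality, Knowledge and Coordination in Distributed Systems.* PhD thesis, Technion, 2011. arXiv:1112.4428.
3. I. Ben-Zvi and Y. Moses. Beyond Lamport's happened-before. *DISC* 2010; *J. ACM* 61, 2014.
4. I. Ben-Zvi and Y. Moses. Known unknowns: time bounds and knowledge of ignorance. *TARK* 2011.
5. I. Ben-Zvi and Y. Moses. Agent-time epistemics and coordination. arXiv:1203.5399, 2012.
6. I. Ben-Zvi and Y. Moses. The shape of reactive coordination tasks. *TARK* 2013.
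7. R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi. *Reasoning about Knowledge.* MIT Press, 1995.
8. Y. A. Gonczarowski and Y. Moses. Timely common knowledge. *TARK* 2013.
9. J. Y. Halpern and M. Y. Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. *J. Comput. Syst. Sci.* 38, 1989.
10. R. Hirsch, I. Hodkinson and A. Kurucz. On modal logics between K×K×K and S5×S5×S5. *J. Symb. Logic* 67, 2002.
11. J. S. Johnson. Nonfinitizability of classes of representable polyadic algebras. *J. Symb. Logic* 34, 1969.
12. L. Libkin. *Elements of Finite Model Theory.* Springer, 2004.
13. R. Maddux. The equational theory of CA₃ is undecidable. *J. Symb. Logic* 45, 1980.
14. P. Naumov and J. Tao. Knowledge in communication networks. arXiv:1501.03028, 2015.
15. M. Rybakov. Recursive inseparability of classical theories of a binary predicate and non-classical logics of a unary predicate. arXiv:2505.00524, 2025.

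## A Proofs

### Proof of Lemma 1

(1) The state at a node consists of its label, the agent's previous state, and the states at the nodes whose messages it receives. By induction on time, the state at $\alpha$ determines the set $\mathsf{past}(r,\alpha)$ with its labels, and is determined by those labels. Prescribing labels on a set of nodes restricts each input and each delay separately, so each class is a box.

(2) Atoms and indistinguishability relations up to time $T$ depend only on the labels up to time $T$. Every bound of at least $T+1$ allows a message to arrive at any time after its sending up to $T$, or to remain undelivered at $T$. All such bounds therefore allow the same labelings. ∎

### Proof of Lemma 2

By Lemma 1, an agent knows $p_j$ iff an occurrence of $e_j$ lies in its past. The distance from $s_j$ to $a_j$ exceeds 3, which gives (1).

Let $W$ be the set of $v$ for which the time-2 message from $y_v$ to $c$ has delay 1. Define $W'$ in the same way for $w_v$ and $d$. The distance from $s_j$ to each of $a_k,c,d$ is at least 3. News of $e_j$ can thus reach one of them by time 3 only from time 0, along three messages of delay 1. Inspection of the paths gives:

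- for $k\ne j$, $K_kp_j$ holds iff $S_j\ne\emptyset$;
- $K_cp_j$ holds iff $S_j\cap W\ne\emptyset$;
- $K_dp_1$ holds iff $S_1\cap W'\ne\emptyset$;
- $K_dp_2$ holds iff some member of $W'$ has an arc into $S_2$.

For $j\neq k$, all nodes $\langle x_{j,v},1\rangle$ are in the past of $\langle a_k,3\rangle$, so the state there determines $S_j$. The variables defining $S_k,W,W'$ affect labels only at $s_k$, at the agents $x_{k,v}$ from time 1 on, and at $c,d$ from time 3 on. None of these nodes is in the past of $\langle a_k,3\rangle$, since $s_k$ and $x_{k,v}$ are at distance greater than 3 from $a_k$. Hence $K_k$ fixes the other sets and ranges over all values of $S_k,W,W'$. This proves (2).

It follows that $\mathsf{Sub}_{jk}$ says that every $W$ meeting $S_j$ also meets $S_k$. Taking singletons for $W$ shows that this is equivalent to $S_j\subseteq S_k$. The same argument with $W'$ gives (4). Finally, $\mathsf{One}_j$ says that $S_j$ is nonempty and has no nonempty proper subset. ∎

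### Proof of Theorem 3

(1) Number the variables of $\sigma$ from 3 to $m$, and represent vertices by singletons. Translate universal set quantifiers by $K_j$, universal vertex quantifiers by $K_j(\mathsf{One}_j\Rightarrow\cdot)$, membership by $\mathsf{Sub}$, and equality of distinct variables by $\mathsf{Eq}$. Translate $\mathit{Arc}(z_j,z_k)$ by
$$\neg K_1K_2\neg(\mathsf{Eq}_{1j}\wedge\mathsf{Eq}_{2k}\wedge\mathsf{Edge}).$$
Stamp the result with time 3. Correctness follows from Lemma 2 by induction.

(2) Apply (1) to the sentence saying that $H$ has a directed cycle, that is, a nonempty set each of whose members has an arc into the set. Consider the run of $N_H$ with empty inputs and maximal delays. Its diagram consists of a fixed number of copies of $V$ and a fixed number of further elements, with relations definable in $H$ without quantifiers. An equivalent pattern would therefore yield a first-order definition of acyclicity on finite graphs. There is none: by Hanf locality [12], a given first-order sentence cannot distinguish a sufficiently long directed path from a suitable disjoint union of a long path and a long cycle.

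(3) For each $k$, monadic second-order logic defines a $\Sigma_k^p$-complete graph problem [1]. Apply (1), noting that $N_H$ and the run just described can be constructed in polynomial time. ∎

### Proof of Lemma 3

Let $B=\{\theta:\theta\dashrightarrow\alpha\text{ for all }\alpha\in A\}$. In every run, each node of $B$ is in the past of each $\alpha\in A$. The local states at $B$ are therefore constant on every component. We show that they also determine the component.

In a given component, choose $r^*$ to maximize the sum of the delays minus the number of nonempty inputs. Call a node *active* if a nonempty input or an early delivery occurs there in $r^*$. Every active node lies in $\mathsf{past}(r^*,\alpha)$ for every $\alpha\in A$. Otherwise we could erase the input, or raise the delay to its bound, without changing the state at $\alpha$, contrary to the choice of $r^*$.

Given an active node $\theta$, choose a latest active node $\theta'$ with $\theta\rightsquigarrow\theta'$. For every $\alpha\in A$ there is a chain from $\theta'$ to $\alpha$, and by the choice of $\theta'$ none of its messages is early. Thus $\theta'\in B$.

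So all active nodes lie in the past of $B$. The states at $B$ give the labels in that past. All remaining inputs are empty, and all messages not delivered in that past have maximal delay. Hence these states determine $r^*$, and two components with the same states at $B$ coincide.

The component of $r$ is therefore the intersection of its $\sim_\theta$-classes over $\theta\in B$, or the set of all runs if $B$ is empty. By Lemma 1 it is a box. ∎

### Proof of Lemma 4

By Lemma 3, $\mathcal B$ is a box. All runs in this proof belong to it. Give each variable a *default* value allowed by $\mathcal B$, choosing the largest allowed value for each delay.

The *site* of an input is its node. The *site* of a delay is the earliest node at which the message is delivered in some run of $\mathcal B$. Call a set $F$ of nodes *closed* if $\theta'\in F$ whenever $\theta\in F$ and $\theta\rightsquigarrow\theta'$ in some run. Let $Y(F)$ be the set of variables with sites in $F$. We need two observations.

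**Slowing.** *If $r\sim_\alpha r'$, and the same variables are reset to their defaults in both runs, then the resulting runs are indistinguishable at $\alpha$.*

Indeed, their labels still agree on $\mathsf{past}(r,\alpha)$, and the new past is contained in the old one.

**Locality.** *Let $F$ be closed, and let $r,r'$ differ only on $Y(F)$. Whether $r\sim_\alpha r'$ holds does not depend on the common values of the other variables. If $\alpha\notin F$, it always holds.*

The variables of $Y(F)$ affect only labels in $F$. So $r\sim_\alpha r'$ iff each of them contributes equally, in the two runs, to the labels on $\mathsf{past}(r,\alpha)\cap F$. A chain starting in $F$ stays in $F$, and the delays of its messages belong to $Y(F)$. The set $\mathsf{past}(r,\alpha)\cap F$ is therefore determined by the values on $Y(F)$. It is empty if $\alpha\notin F$. This proves Locality.

*The regions.* Let $F_j$ consist of the nodes that have an occurrence of $e_j$ in their past in some run. This set is closed. Closure under local steps is clear. Suppose that a message sent at $\theta\in F_j$ is delivered at $\theta'$ in some run. Since $\mathcal B$ is a box, we may give it the same delay in a run witnessing $\theta\in F_j$. This leaves the past of $\theta$ unchanged and shows that $\theta'\in F_j$.

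By hypothesis, $\alpha_j\notin F_j$. Locality now gives:

$$\text{changes confined to }Y(F_j)\text{ are invisible at }\alpha_j.\tag{$*$}$$

Let $F=F_1\cup F_2\cup F_3$, which is also closed. Let $Y_0$ contain the variables with sites outside $F$. For $j=1,2,3$, let $Y_j$ contain those whose sites lie in $F_j$ and in neither of the other two regions.

*The variables in $Y_0$ are irrelevant.* We claim that runs $r,\tilde r$ differing only on $Y_0$ satisfy the same basic formulas. They agree on $p_j$, because any variable that can produce $e_j$ has its site in $F_j$.

For the induction step, suppose that $r\sim_\alpha\rho$ with $\alpha\in A$. Let $\rho'$ and $\tilde\rho$ agree with $\rho$ outside $Y_0$, and with $r$ and $\tilde r$, respectively, on $Y_0$. The $\sim_\alpha$-class of $r$ is a box, so $r\sim_\alpha\rho'$. Locality for $F$ gives $\tilde r\sim_\alpha\tilde\rho$. Since $\rho$ and $\tilde\rho$ differ only on $Y_0$, the claim follows by induction and symmetry.

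*The coordinates.* For an assignment $\xi$ to $Y_j$ allowed by $\mathcal B$, let $[\xi]$ be the run with these values and with defaults elsewhere. Say that $\xi,\xi'$ are *linked* if $[\xi]\sim_{\alpha_k}[\xi']$ for some $k\ne j$. Let $Z_j$ be the finite set of classes of the equivalence relation generated by linking. Let $\kappa_j(r)$ be the class of the restriction of $r$ to $Y_j$.

Clause 1 follows from Slowing, by resetting all variables outside $Y_k$. Clause 2 follows from $(*)$, by changing the values on $Y_j$.

For clause 3, start with either run and reset $Y_0$. Then reset $Y(F_j)\cap Y(F_k)$ for each of the three pairs $j\ne k$ in turn. Each step passes to an adjacent run, by the claim or by $(*)$. Both runs now have defaults outside $Y_1\cup Y_2\cup Y_3$, and their coordinates are unchanged.

It remains to show that, in such a run, replacing the assignment $\xi$ on $Y_j$ by a linked assignment $\xi'$ gives an adjacent run. Suppose that $[\xi]\sim_{\alpha_k}[\xi']$. The two runs in question differ only on $Y(F_j)$, where they agree with $[\xi]$ and $[\xi']$, respectively. By Locality they are indistinguishable at $\alpha_k$. By $(*)$ they are also indistinguishable at $\alpha_j$. ∎

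### Proof of Lemma 5

By Lemma 2, $\mathsf{Ax}$ holds at time 3 in every run of $N_H$. On runs in which $S_1,S_2,S_3$ are singletons, $\forall_j$ quantifies over vertices and $\mathsf{Arc}_{jk}$ expresses the arc relation. So if $H\models\sigma$, every such run satisfies $\Phi_\sigma$.

Conversely, let $\Phi_\sigma$ hold at time $t$ of a run $r_0$, and let $\mathcal B$ be its $A$-component. Then $\mathsf{Ax}$ holds throughout $\mathcal B$, and Lemma 4 applies by (A1). Call a basic formula *invariant* if its truth on $\mathcal B$ depends only on the three coordinates.

Boolean combinations of invariant formulas are invariant. By clauses 1 and 2, if $\chi$ is invariant then so is $K_j\chi$, and $K_j$ quantifies over $Z_j$. By clause 3, a basic formula is invariant if it is preserved between runs that are indistinguishable at two of $\alpha_1,\alpha_2,\alpha_3$. We call the passage between two such runs a *step*.

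*The domain.* Every step is invisible at some $\alpha_k$ with $k\ne j$, so it preserves $\mathsf{One}_j$ by (A2). Thus $\mathsf{One}_j$ is invariant. By (A2) again, it depends only on the $j$th coordinate, and so defines a set $X_j\subseteq Z_j$. These sets are nonempty because $r_0$ satisfies $\mathsf{Dom}$. By clauses 1 and 2, every triple in $X=X_1\times X_2\times X_3$ is realized by a run.

*Equality.* The formula $\mathsf{Eq}_{jk}$ is a conjunction of $K_l$-formulas, so it is determined by the state at $\alpha_l$. Put
$$\mathsf{Diag}=\mathsf{Dom}\wedge\mathsf{Eq}_{12}\wedge\mathsf{Eq}_{13}\wedge\mathsf{Eq}_{23}.$$
A step from a run satisfying $\mathsf{Diag}$ preserves $\mathsf{Dom}$ and two of the equalities, and (A4) restores the third. So $\mathsf{Diag}$ is invariant. Moreover, on $\mathcal B$,
$$\mathsf{Dom}\wedge\mathsf{Eq}_{jk}\iff\mathsf{Dom}\wedge\neg K_l\neg\mathsf{Diag}.$$
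From left to right, (A3) supplies a run indistinguishable at $\alpha_l$ that satisfies $\mathsf{One}_l\wedge\mathsf{Eq}_{jl}$. It retains $\mathsf{One}_j$, $\mathsf{One}_k$ and $\mathsf{Eq}_{jk}$, so it satisfies $\mathsf{Diag}$ by (A4). From right to left, use that the state at $\alpha_l$ determines $\mathsf{Eq}_{jk}$. Hence $\mathsf{Dom}\wedge\mathsf{Eq}_{jk}$ is invariant.

*Edges.* Consider $\chi=\mathsf{Dom}\wedge\mathsf{Eq}_{23}\wedge\mathsf{Edge}$. Every step preserves $\mathsf{Dom}\wedge\mathsf{Eq}_{23}$ and is invisible at $\alpha_3$ or at $\alpha_2$. In the first case it preserves $\mathsf{Edge}$, which is a $K_3$-formula. In the second it preserves $\exists_2(\mathsf{Eq}_{23}\wedge\mathsf{Edge})$, and hence $\chi$ by (A5). So $\chi$ is invariant. As above, (A3) gives
$$\mathsf{Dom}\wedge\mathsf{Edge}\iff\mathsf{Dom}\wedge\neg K_3\neg\chi,$$
so $\mathsf{Dom}\wedge\mathsf{Edge}$ is invariant too.

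We may now regard $\mathsf{Eq}_{jk}$ and $\mathsf{Edge}$ as relations on $X$, and $\forall_j$ as quantification over $X_j$. By clause 2, $\mathsf{Eq}_{jk}$ does not depend on coordinate $l$, and $\mathsf{Edge}$ does not depend on coordinate 3.

*The graph.* Form an undirected tripartite graph on the disjoint union of $X_1,X_2,X_3$, with edges given by the relations $\mathsf{Eq}_{jk}$. By (A3), every vertex has neighbors in both other parts. By (A4), every path on three vertices from different parts closes to a triangle.

Suppose that $z,z'\in X_j$ have a common neighbor in $X_k$. Both then have the same neighbors in $X_l$ as that vertex. This set is nonempty, so the same argument shows that they have the same neighbors in $X_k$.

It follows that every path $v_0v_1v_2v_3$ can be shortened. If $v_0,v_2$ lie in different parts, they are neighbors. If they lie in the same part, then $v_0,v_3$ are neighbors. Also, a shortest path of length 2 has both ends in one part. Every connected component therefore meets all three parts, and vertices in different parts are neighbors exactly when they lie in the same component.

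Let $V$ be the finite nonempty set of these components. Put $(U,U')\in\mathit{Arc}$ if $\mathsf{Edge}$ holds for some $z_1\in U\cap X_1$ and $z_2\in U'\cap X_2$. At a triple $(z_1,z_2,z_3)\in X$, the formula $\mathsf{Arc}_{31}$ says exactly that there is an arc from the component of $z_3$ to that of $z_1$. The defining rules give the corresponding meaning to every $\mathsf{Arc}_{jk}$. Each $X_j$ maps onto $V$, so $\forall_j$ quantifies over $V$. By induction on formulas, the truth of $\sigma^\sharp$ at $r_0$ gives $(V,\mathit{Arc})\models\sigma$. ∎

### Proof of Theorem 4

(1) By Lemma 5, $\neg\Phi_\sigma$ is valid iff $\sigma$ is true in no graph. These sentences $\sigma$ are not recursively enumerable, by Theorem 2.

(2) In every network, $K_{\langle a_1,0\rangle}K_{\langle a_2,0\rangle}$ quantifies over all runs, since a state at time 0 restricts only that node's input. Stamp $\Phi_\sigma$ with time 3, and replace its common knowledge operator by this pair of operators. The new formula implies the old one. It is still satisfiable in $N_H$ when $H\models\sigma$, because $\mathsf{Ax}$ holds in all runs there. The reduction therefore goes through.

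The networks $N_H$ are connected and have symmetric bounds in $\{1,2\}$. Both reductions thus remain correct for that class.

(3) Let $e$ be an input event at a new agent $s$. Stamp $\Phi_\sigma$ with time 4, replace each $p_j$ by $p'_j=K_{\langle s_j,1\rangle}\mathsf{occurred}_0(e)$, and add the conjunct $\mathsf{occurred}_0(e)$ inside the common knowledge operator.

Suppose that the resulting formula holds in some run. Throughout its component, $e$ occurs at time 0. So $p'_j$ holds there exactly when the time-0 message from $s$ is delivered at $\langle s_j,1\rangle$. Take this delivery as the event $e_j$. The proof of Lemma 4 uses only that an occurrence of $e_j$ is recorded in the label of its node, and is produced by a variable whose site is that node. Both conditions hold. Hence Lemma 4 and the converse part of Lemma 5 apply, and $\sigma$ is true in some graph.

Now suppose that $H\models\sigma$. Add $s$ to $N_H$, with no incoming channels and with channels of bound 2 to $s_1,s_2,s_3$ and to the members of $G$. When $e$ occurs at time 0, this is common knowledge in $G$ at time 4. Among such runs, the three deliveries are independent choices, and each affects labels only at its own $s_j$, from time 1 on. Distances between the old agents are unchanged. The proof of Lemma 2 therefore applies to these runs with all times increased by one, and the formula is satisfiable. ∎

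### Proof of Corollary 1

If $\sigma$ is true in no graph, then $\Phi_\sigma^3$ is unsatisfiable, and so is vacuously a broom hypothesis. If $H\models\sigma$, then $\Phi_\sigma^3$ holds in a run of $N_H$ in which $e_1$ occurs at time 0. That run has no chain from $\langle s_1,0\rangle$ to $\langle a_1,3\rangle$, and hence no broom. The first statement follows from Theorem 2.

A computable bound on the number of agents would, by Lemma 1(2), reduce satisfiability at horizon 3 to a finite search. This contradicts Theorem 4. ∎

### Proof of Theorem 5

We use a counting argument in the style of Ehrenfeucht–Fraïssé games [12]. By Lemma 1, we may assume that all bounds are at most 3.

The *core* of a run is its diagram up to time 2, restricted to the named agents. The *profile* of an unnamed agent $x$ records, for each named $i$, the status of the time-0 message from $i$ to $x$ and of the time-1 message from $x$ to $i$. There are four statuses: no channel; bound 1; larger bound and delay 1; larger bound and larger delay. Thus there are $16^q$ profiles. In a fixed network, each agent can take at most $4^q$ of them.

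For runs of possibly different networks, write $r\equiv_h r'$ if the cores agree and, for every profile, the numbers of agents with that profile are equal or are both at least $h$.

**Claim.** *Let $h\ge1$ and $r_0\equiv_{4^qh}r'_0$. Suppose that $r_0\sim_{\beta_1}r_1\sim_{\beta_2}\cdots\sim_{\beta_n}r_n$, where the $\beta_k$ are nodes of named agents at times $\le2$. Then there is a sequence $r'_0\sim_{\beta_1}r'_1\sim_{\beta_2}\cdots\sim_{\beta_n}r'_n$ with $r_n\equiv_h r'_n$.*

We first define a map $f$ from the unnamed agents of the second network to those of the first, preserving initial profiles. Fix an initial profile, and split its agents in the first network into at most $4^q$ groups according to their profiles in $r_n$.

If both networks have equally many agents with this initial profile, let $f$ be a bijection between them. Otherwise both have at least $4^qh$, so some group has at least $h$ members. Map $\min(g,h)$ agents into each group of size $g$, and map all remaining agents into a group of size at least $h$. In either case, each group and its preimage have equal sizes, or both have size at least $h$.

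For $k\ge1$, let $r'_k$ have the core of $r_k$, and give each unnamed $x$ the profile that $f(x)$ has in $r_k$. All variables not involved in the core or the profiles keep their values from $r'_0$. Summing over the groups gives $r_n\equiv_h r'_n$.

It remains to check that $r'_{k-1}\sim_{\beta_k}r'_k$. A chain to $\beta_k$ from a named agent's node, or from an unnamed agent's node at time 1, uses only messages recorded in the core and the profiles. The map $f$ carries such a chain in $r'_{k-1}$ to one in $r_{k-1}$. So each node of these two kinds in $\mathsf{past}(r'_{k-1},\beta_k)$ has its counterpart in $\mathsf{past}(r_{k-1},\beta_k)$, where labels agree between $r_{k-1}$ and $r_k$.

Consequently, the part of such a node's label that is recorded in the core and the profiles is the same in $r'_{k-1}$ and $r'_k$. The rest of its label is fixed by construction. The only other nodes in the past of $\beta_k$ belong to unnamed agents at time 0, and their labels are fixed as well. Lemma 1 now proves the Claim.

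Each of $K,E,C$ quantifies over the endpoints of sequences of the kind in the Claim, and atoms depend only on the core. By induction on $D$, runs related by $\equiv_{4^{qD}}$ therefore agree on $\varphi$.

Deleting unnamed agents changes neither the core nor the profiles of the remaining agents. Every class of $\equiv_{4^{qD}}$ thus has a representative with at most $q+16^q\cdot4^{qD}$ agents, which proves (2). There are finitely many classes, and each is described by a pattern. Evaluating $\varphi$ on the small representatives, and taking the disjunction of the patterns of those that satisfy it, proves (1). ∎

### Proof of Theorem 6

Use distinct agents $o,c,g_i,s_{i,b}$, for $1\le i\le k$ and $b\in\{0,1\}$. Let $\gamma_i$ and $\pi_{i,b}$ be atoms describing inputs at $\langle g_i,0\rangle$ and $\langle s_{i,b},0\rangle$. Put
$$\mathsf{Sees}_{i,b}=K_{\langle c,2\rangle}\pi_{i,b}\vee K_{\langle c,2\rangle}\neg\pi_{i,b}.$$
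By Lemma 1, this holds iff $\langle s_{i,b},0\rangle\rightsquigarrow\langle c,2\rangle$. Our formula applies $K_{\langle o,0\rangle}K_{\langle c,0\rangle}$, which quantifies over all runs, to the conjunction of
$$
\begin{gathered}
\textstyle\bigwedge_i\big(K_{\langle o,1\rangle}\gamma_i\vee K_{\langle o,1\rangle}\neg\gamma_i\big),\\
\textstyle\neg K_{\langle o,1\rangle}\neg\bigwedge_i\big((\mathsf{Sees}_{i,1}\Leftrightarrow\gamma_i)\wedge(\mathsf{Sees}_{i,0}\Leftrightarrow\neg\gamma_i)\big),\\
\textstyle(\mathsf{Sees}_{1,0}\vee\mathsf{Sees}_{1,1})\Rightarrow\bigwedge_i(\mathsf{Sees}_{i,0}\vee\mathsf{Sees}_{i,1}).
\end{gathered}
$$

To satisfy it, give each $g_i$ a channel of bound 1 to $o$. For each $\tau\in\{0,1\}^k$, add a relay with channels of bound 1 from all $s_{i,\tau_i}$ and a channel of bound 2 to $c$. The first and third conjuncts are immediate. For the second, let only the appropriate relay's time-1 message arrive early.

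Now take any satisfying network, with $n$ agents. By the first two conjuncts, for every $\tau$ there is a run in which $c$ sees exactly the sources $s_{i,\tau_i}$. Choose a chain from $\langle s_{1,\tau_1},0\rangle$ to $\langle c,2\rangle$ in this run. Keep the delays on the chain, and raise all other delays to their bounds.

The set of sources seen can only shrink, and it still contains $s_{1,\tau_1}$. By the third conjunct it is unchanged. So the chosen chain determines $\tau$.

From each of the two possible sources, there are at most three chains with one message and at most $n-2$ chains with two. Hence $2^k\le2(n+1)$. ∎
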